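# L-SHAPED LINEAR PROGRAMS SOLVED WITH A QUASI-POLYNOMIAL NUMBER OF CUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Slyke and Wets proved that the L-shaped algorithm is finite by counting second-stage bases. The resulting bound is exponential in the number $n_2$ of second-stage variables. For rational data we give a deterministic rule for choosing among the violated basic cuts. Under this rule, with ties in the master program broken lexicographically, the algorithm terminates exactly after $n_2^{O(\log n_2)}$ cuts. The bound involves neither the size of the first stage nor the size of any coefficient. The rule takes polynomial time per cut and does not read the first-stage data. A variant needs only polynomially many cuts but spends more than polynomial time on each. The final sections apply the result to column generation and to stochastic programs with finitely many scenarios.

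## 1. Introduction

A linear program with two stages is often solved by alternating between them. A master program proposes a first-stage decision, and the second stage either accepts it or returns an inequality that cuts it off. This is the method of Benders [2] and of Van Slyke and Wets [18]. It is finite because every cut comes from a basis and no cut is repeated. For stochastic programs, Birge and Louveaux [3] obtained more specific bounds, which are exponential in the number of rows of the recourse problem.

One can try to improve the count by changing the points that are proposed. The ellipsoid method [9] gives a bound polynomial in the bit length of the data. Dadush, Végh and Zambelli [7] find exact solutions in dimension $n$ with $O(n^2\log(n/\delta))$ cuts, where $\delta$ is a condition number. Both bounds depend on the coefficients.

One can instead keep the master program and choose the cuts more carefully. The rules of Magnanti and Wong [14], Brandenberg and Stursberg [4], and Hosseini and Turner [10] select cuts that are strong in various senses. To our knowledge, no subexponential bound has been proved for them. The reweighting method of Clarkson [6], and likewise online set cover [1], yields polynomially many cuts. However, these methods keep a weight for every possible cut, so here they take exponential time.

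We show that a polynomial-time rule can bring the number of cuts down to a quasi-polynomial function of the second-stage dimension alone. We know of no earlier rule of this kind with a subexponential bound independent of the coefficients.

The information available to the rule matters. Explicit linear programs can be solved in strongly polynomial time by OpenAI's algorithm of 2026, which is described and improved in [12]. A rule that could read both stages could therefore solve the whole program and announce the optimal cuts. Our rule receives only what the usual subproblem receives.

The algorithm and its analysis occupy §2. The dual form is given in §3, and stochastic programs are treated in §4. The problem is the following:

Minimize
$$c^1x+c^2y \tag{1}$$
subject to
$$A^{11}x=b^1,\qquad A^{21}x+A^{22}y=b^2,\qquad x\ge0,\quad y\ge0.$$

Here $x$ has $n_1$ components and $y$ has $n_2\ge2$. We take $A^{22}$ to have full row rank. This loses nothing, since elimination turns dependent rows into equations in $x$ alone, which join the first stage. A cut is *basic* if it comes from a vertex or an extreme ray of $\{\pi\mid\pi A^{22}\le c^2\}$.

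**THEOREM.** *Let (1) have rational data of total bit length $\lambda$, and let $\Lambda$ be an integer with $2\le\Lambda\le n_2$. There is a deterministic rule that selects one violated basic cut per iteration and has these properties.*

*(i) It reads only $A^{22}$, $c^2$, and the second-stage right-hand sides and cost estimates proposed by the master.*

*(ii) It takes $\lambda^{O(\Lambda^2)}$ bit operations per cut.*

*(iii) The L-shaped algorithm with lexicographic tie-breaking (§2.1), using this rule, finds an optimal solution of (1), or finds that (1) is infeasible or unbounded, after at most*
$$n_2^{\,O(\log n_2/\log\Lambda)}$$
*cuts. All implied constants are absolute.*

The choice $\Lambda=2$ gives polynomial time per cut and $n_2^{O(\log n_2)}$ cuts. For fixed $0<\varepsilon\le1$, the choice $\Lambda=\lceil n_2^{\varepsilon/2}\rceil$ gives $n_2^{O(1/\varepsilon)}$ cuts and time $\lambda^{O(n_2^\varepsilon)}$ per cut. We do not obtain a count polynomial in $n_2$ together with polynomial time per cut. The exponents are large, and we make no claim of practical speed.

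## 2. A cutting plane algorithm

### 2.1. The master program

To treat points and directions together, write $z=(x,\theta,\tau)$, with $\tau=1$ for a point and $\tau=0$ for a direction. Each pair $(\pi,\pi_0)$ with $\pi_0\ge0$ and $\pi A^{22}\le\pi_0c^2$ defines a *cut*
$$\pi(\tau b^2-A^{21}x)-\pi_0\theta\le0. \tag{2}$$
By Farkas' lemma, $z$ satisfies all cuts if and only if there is a $y\ge0$ with $A^{22}y=\tau b^2-A^{21}x$ and $c^2y\le\theta$.

The pairs $(\pi,\pi_0)$ form a pointed cone whose extreme rays are the basic cuts. Those with $\pi_0=0$ are the feasibility cuts of [18], and the others are the optimality cuts.

A *run* on a polyhedron $Y$, on which $\tau$ is constant, consists of the following steps.

*Step 1.* Minimize $(c^1x+\theta,x_1,\dots,x_{n_1})$ lexicographically over the points of $Y$ that satisfy the cuts chosen so far. If there are no such points, stop.

*Step 2.* If the minimizer satisfies all cuts, stop.

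*Step 3.* Otherwise choose a basic cut that it violates, and return to Step 1.

Two runs decide (1). The first is on
$$\{(x,\theta,0)\mid A^{11}x=0,\ 0\le x\le\mathbf 1,\ |\theta|\le1\},$$
where $\mathbf 1$ is the vector of ones. The origin satisfies all cuts, so this run can stop only in Step 2, and with a nonpositive value.

If the value is zero, make the second run on the points $(x,\theta,1)$ that satisfy $A^{11}x=b^1$, $x\ge0$ and the cuts already found. This relaxation of (1) has no direction of decrease. The run can therefore stop only with an optimal $x$ or with a proof of infeasibility.

If the value is negative, (1) has a direction of decrease, so it is unbounded unless it is infeasible. A second run with $c^1=0$ and $c^2=0$, on $\{(x,0,1)\mid A^{11}x=b^1,\ x\ge0\}$, settles which.

It remains to bound the length of one run. Represent a cut by
$$s=(\pi_0c^2-\pi A^{22},\ \pi_0).$$
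Since $A^{22}$ has full row rank, $s$ determines $(\pi,\pi_0)$ linearly. The left side of (2) thus equals $ws$, where the row vector $w$ is a linear function of $(\tau b^2-A^{21}x,\theta)$.

Delete the coordinates of $s$ that vanish for every cut; linear programming identifies them. The cuts then form a cone
$$C=\{s\in\mathbb R^N\mid As=0,\ s\ge0\},\qquad N\le n_2+1,$$
where $A$ is integral and $C$ contains a strictly positive vector. If $N\le1$ there is at most one basic cut, so assume $N\ge2$. An extreme ray of $C$ is determined by its support, so there are fewer than $2^N$ basic cuts.

Scale each basic cut to a primitive integer vector. Its length is polynomial in $\lambda$. The same is then true of every minimizer in Step 1, since it is a vertex.

At the $t$th visit to Step 3, the rule receives a *trial vector* $w^t$, which we scale by a positive factor to be integral. It replies with a basic cut $g^t$ that $w^t$ *violates*, meaning $w^tg^t>0$. Call such a sequence *admissible* if

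(a) $w^tg^j\le0$ whenever $j<t$, and

(b) every convex combination of trial vectors violates some cut.

Every subsequence of an admissible sequence is admissible.

Suppose the trial vectors lie in a subspace $U$ of dimension $d$. A finite list $\mathcal G$ of basic cuts is *complete* for $U$ if every $w\in U$ that violates a cut violates a member of $\mathcal G$. The list of all basic cuts is always complete.

**PROPOSITION 1.** *Every run produces an admissible sequence. For any finitely many trial vectors of an admissible sequence, there is an $s\in C$ that all of them violate. Moreover, any complete list contains at most $d$ cuts such that each of these vectors violates one of them.*

*Proof.* Property (a) is clear. Suppose that a convex combination $\bar z$ of rejected minimizers $z^j$ satisfies all cuts. Then $\bar z$ is feasible in every execution of Step 1 and differs from every $z^j$. Hence the vector $(c^1x+\theta,x)$ is lexicographically strictly smaller at each $z^j$ than at $\bar z$. This is impossible, because a convex combination of lexicographically negative vectors is nonzero. So (b) holds.

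By (b) and the minimax theorem, applied to the matrix $(w^jg)$ with $g\in\mathcal G$, some convex combination $s$ of members of $\mathcal G$ has $w^js>0$ for all $j$. Regard cuts as linear forms on $U$. By Carathéodory's theorem for cones, $s$ agrees on $U$ with a nonnegative combination of at most $d$ members of $\mathcal G$. Each $w^j$ violates one of these. ∎

Lexicographic tie-breaking was needed only for (b). Any optimal vertex may be used instead, if the run is stopped as soon as a convex combination of the minimizers satisfies all cuts. Such a combination is optimal for the current master.

Our rules are built from one operation. To *offer* a finite set $G$ of basic cuts is to answer each trial vector with a member of $G$ that it violates, until a trial vector arrives that violates none. That vector is the *outcome* of the offer, and it is answered with any violated basic cut. By (a), an offer lasts at most $|G|+1$ iterations.

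### 2.2. Selection from an explicit list

The next proposition is a deterministic form of Clarkson's argument [6]. In the proof of the theorem it is used only when the numbers are so long that time exponential in a power of $N$ is polynomial in their length.

**PROPOSITION 2.** *Suppose a list $\mathcal G$ of $\nu$ cuts is given that is complete for a $d$-dimensional subspace $U$. There is a rule under which every admissible sequence in $U$ has length $O(d^3\log^2(\nu+1))$. Its time per iteration is polynomial in $(\nu+1)^d$ and the length of its input.*

*Proof.* Let $\mathcal F$ be the family of sets $\{g\in\mathcal G\mid wg>0\}$ with $w\in U$. Open homogeneous half-spaces in dimension $d$ shatter no $d+1$ points. Sauer's lemma [17] therefore gives $|\mathcal F|\le(\nu+1)^d$. The family can be enumerated by linear programming, introducing one cut at a time.

Give every cut weight one. Call a member of $\mathcal F$ *heavy* if it carries more than a fraction $1/(2d)$ of the total weight. By averaging, any nonempty collection of heavy sets has a cut lying in more than a fraction $1/(2d)$ of them. Greedy selection thus finds a set $G$ of at most $2d\ln|\mathcal F|+1$ cuts that meets every heavy set.

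Offer $G$. The set of cuts violated by the outcome misses $G$, so it is not heavy. Double the weights in this set, and repeat.

After $h$ completed offers, the total weight is at most $\nu e^{h/(2d)}$. One of the $d$ cuts of Proposition 1 has weight at least $2^{h/d}$. Hence $h\le6d\ln\nu$. Each offer lasts $O(d^2\log(\nu+1))$ iterations, and the bound follows. ∎

### 2.3. Finding a low coordinate

We now use offers to learn about the unknown cut $s$ of Proposition 1. Certifying that a coordinate is small after a diagonal scaling is an idea of Chubanov [5]. The count below is a margin argument of the perceptron type.

**PROPOSITION 3.** *For each $r\in\mathbb Z^N$ there is a procedure $S_0(r)$ that occupies between one and $13N^6$ iterations of an admissible sequence. Unless the sequence ends first, it returns an index $i$ such that*
$$2^{-r_i}s_i\le\tfrac12\max_j2^{-r_j}s_j \tag{3}$$
*for every $s\in C$ violated by all the trial vectors it received. Its time per iteration is polynomial in $\|r\|_\infty$ and the lengths of $A$ and these vectors.*

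*Proof.* Rescale the coordinates so that $r=0$. Let $\Pi$ be the orthogonal projection onto the kernel of the rescaled $A$. First offer the empty set, so that at least one iteration is used. Put $C'=C$ and repeat the following.

For each $i$ compute
$$\gamma_i=\max\{s_i\mid s\in C',\ s\le\mathbf 1\}.$$
If some $\gamma_i\le1/2$, return $i$. Otherwise, twice the sum of the $N$ maximizers is a point of $C'$ with all coordinates in $[1,2N]$. So the point $\bar s$ of least Euclidean norm in $\{s\in C'\mid s\ge\mathbf 1\}$ exists, and
$$N\le\|\bar s\|^2\le4N^3. \tag{4}$$

Let $e_j$ be the $j$th unit vector. The entries of $\Pi$ have absolute value at most one, so the $2N$ points $\bar s\pm\Pi e_j$ belong to $C$. Write each as a nonnegative combination of at most $N$ basic cuts, and offer all these cuts. If $w$ is the outcome, replace $C'$ by $\{s\in C'\mid ws\ge0\}$.

Every $s$ in the statement remains in $C'$. Dividing it by its largest coordinate proves (3).

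To count the offers, note that $w(\bar s\pm\Pi e_j)\le0$ for all $j$, so $w\bar s\le-\|w\Pi\|_\infty$. Also $w\Pi\ne0$, because $w$ violates some cut. Every $s$ in the new cone therefore satisfies
$$\|w\Pi\|_\infty\le w(s-\bar s)=w\Pi(s-\bar s)\le\|w\Pi\|_\infty\|s-\bar s\|_1,$$
and hence $\|s-\bar s\|^2\ge1/N$. The next point of least norm, $\bar s'$, lies in the convex set on which $\bar s$ minimizes the norm. Thus
$$\|\bar s'\|^2\ge\|\bar s\|^2+\|\bar s'-\bar s\|^2\ge\|\bar s\|^2+1/N.$$
By (4), at most $4N^4$ offers follow the first. Each lasts at most $2N^2+1$ iterations.

Linear programming, decomposition into extreme rays, and convex quadratic programming all take polynomial time on rational data [9], [11]. Each program is formed directly from $A$, $r$ and the trial vectors, so bit lengths do not accumulate. ∎

### 2.4. Amplification

Fix an unknown vector $\alpha\in\{0,\dots,R\}^N$. Say that $i$ is *$k$-low at $r$* if at least $k$ indices $j$ satisfy
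$$\alpha_j-r_j>\alpha_i-r_i.$$
If $\alpha_j=\lfloor\log_2s_j\rfloor$, then (3) implies that $i$ is 1-low at $r$. No index can be $N$-low. We shall show that sufficiently many 1-low answers would nevertheless produce an $N$-low index.

We keep multiplicative weights on short lists of guesses, and choose each query by minimizing their mean largest excess. This device comes from OpenAI's price search, as presented in [12], [13]. That search receives a sign for every coordinate at each query. Here only one index is returned, and we do not choose it. We therefore keep a separate system of weights for each candidate index. Recursions of logarithmic depth also underlie the quasi-polynomial algorithms for games in [15], [16].

**PROPOSITION 4.** *Let $1\le k<k'\le\min(\Lambda k,N)$ and $p\in\{0,\dots,P\}^N$. Put*
$$q=4\Lambda^2,\qquad M=3\lceil q\log_2(N(P+R+1))\rceil.$$
*There is a procedure, independent of $\alpha$, that asks for $k$-low indices at points of $\{0,\dots,P+R\}^N$. If the answers are correct, it returns an index that is $k'$-low at $p$ after at most $10N^2M$ questions. Its time between questions is $(N(P+R+1))^{O(q)}$.*

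*Proof.* Let $\Omega$ be the set of lists
$$\omega=((j_1,a_1),\dots,(j_q,a_q)),\qquad j_h\in\{1,\dots,N\},\quad a_h\in\{0,\dots,P+R\}.$$
Then $\ln|\Omega|\le M/3$. Write $j\in\omega$ if $j$ is one of the $j_h$, and define
$$\varphi_\omega(r)=\max\{0,\ a_1-r_{j_1},\dots,a_q-r_{j_q}\}.$$

*Prices.* Given a probability distribution $\mu$ on $\Omega$, put
$$\beta_j=\frac{\mu\{\omega\mid j\in\omega\}}{8q}+\frac1{8N},\qquad F(r)=\sum_\omega\mu_\omega\varphi_\omega(r)+\sum_j\beta_jr_j.$$
Note that $\sum_j\beta_j\le1/4$. A *price* for $\mu$ is an integer minimizer of $F$ over $r\ge p$.

To compute a price, replace $\varphi_\omega$ by a variable $v_\omega\ge0$ subject to $v_\omega+r_{j_h}\ge a_h$ for $h=1,\dots,q$. Apart from bounds on variables, the constraint matrix is the edge-vertex incidence matrix of a bipartite graph. It is totally unimodular, so an optimal vertex is integral.

Let $r$ be a price. Comparing $F(r+\mathbf 1)$ with $F(r)$ gives
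$$\mu\{\omega\mid\varphi_\omega(r)>0\}\le1/4. \tag{5}$$
If $r_j>p_j$, put $\chi_\omega=\varphi_\omega(r-e_j)-\varphi_\omega(r)\in\{0,1\}$. Comparing $F(r-e_j)$ with $F(r)$ gives
$$\sum_\omega\mu_\omega\chi_\omega\ge\beta_j. \tag{6}$$
Here $\chi_\omega=1$ exactly when $\omega$ contains a pair $(j,a)$ with $a-r_j=\varphi_\omega(r)\ge0$. Since $\beta_j>0$, it follows that $r_j\le P+R$.

*The procedure.* Keep $N$ distributions $\mu^1,\dots,\mu^N$, initially uniform, with prices $r^1,\dots,r^N$. Ask for a $k$-low index $j$ at the coordinatewise maximum $\hat r$ of these prices. Then do one of the following.

- *Raising.* If $\hat r_j=p_j$, take $i=j$. Double $\mu^i_\omega$ for every $\omega$ with $\varphi_\omega(r^i)>0$.
- *Lowering.* If $\hat r_j>p_j$, take any $i$ with $r^i_j=\hat r_j$. Evaluate $\chi_\omega$ at $r^i$, and multiply $\mu^i_\omega$ by
$$f_\omega=1+\frac{[j\in\omega]}{16q}-\frac{\chi_\omega}2,$$
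where the brackets denote an indicator.

Normalize $\mu^i$ and recompute $r^i$. If $\mu^i$ has now been raised $M$ times, return $i$. Otherwise ask again.

In both cases, before the update, $r^i\le\hat r$ and $r^i_j=\hat r_j$. Hence
$$j\text{ is }k\text{-low at }r^i. \tag{7}$$

*The potential.* Let $\bar u$ be the $k'$th largest of the numbers $\alpha_h-p_h$, and put $a^*_h=\alpha_h-\bar u$. An index $h$ is $k'$-low at $p$ if and only if $a^*_h<p_h$.

Let $T$ consist of $k'$ indices with the largest values of $\alpha_h-p_h$. For $h\in T$ we have $0\le p_h\le a^*_h\le P+R$. For $h\notin T$ we have $a^*_h\le p_h$. Call a list *true* if all its pairs have the form $(h,a^*_h)$ with $h\in T$.

Let $\Psi_i$ be the average of $\ln\mu^i_\omega$ over the true lists. It starts at $-\ln|\Omega|\ge-M/3$, and it is never positive.

We need one observation about an update of $\mu^i$ with answer $j$. Suppose that $a^*_j\ge r^i_j$. By (7), the set
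$$J=\{h\mid a^*_h-r^i_h>a^*_j-r^i_j\}$$
has at least $k$ elements. Each of them satisfies $a^*_h>r^i_h\ge p_h$, so $J\subset T$. Thus $J$ makes up at least a fraction $1/\Lambda$ of $T$. We shall also use the estimate
$$(1-1/\Lambda)^{q-1}\le e^{1/2-4\Lambda}\le\frac1{128\Lambda^2}=\frac1{32q}, \tag{8}$$
which holds for $\Lambda\ge2$.

*Effect of a lowering.* By (6),
$$\sum_\omega\mu^i_\omega f_\omega\le1-\frac1{16N}.$$
We claim that the average of $\ln f_\omega$ over true lists is nonnegative.

If $j\notin T$ or $a^*_j<r^i_j$, then $\chi_\omega=0$ on every true list, and the claim is clear.

Otherwise the observation applies. Lists not containing $j$ have $f_\omega=1$. Take a uniformly random true list containing $j$, and condition on the first position at which $j$ occurs. The other indices are independent, each uniform on $T$ or on $T\setminus\{j\}$. Each therefore lies in $J$ with probability at least $1/\Lambda$. If any of them does, then $\chi_\omega=0$.

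By (8), the probability $\rho$ that $\chi_\omega=1$ is thus at most $1/(32q)$. Since $f_\omega\ge1/2$ always, the conditional mean of $\ln f_\omega$ is at least
$$\frac{1-\rho}{32q}-\rho\ln2\ \ge\ \frac1{32q}-\rho\ \ge\ 0.$$
This proves the claim. After normalization, every lowering increases $\Psi_i$ by at least $1/(16N)$.

*Effect of a raising.* By (5), the normalizing factor is at most $5/4$. So a raising decreases $\Psi_i$ by less than $1/4$.

Suppose, moreover, that $i=j$ is not $k'$-low at $p$. Then $a^*_j\ge p_j=r^i_j$, and the observation applies. Every true list that meets $J$ has its weight doubled. By (8), this is at least a fraction $31/32$ of the true lists. Thus $\Psi_i$ increases by at least
$$\tfrac{31}{32}\ln2-\ln\tfrac54>\tfrac13.$$

*Conclusion.* If $i$ is not $k'$-low at $p$, then $M$ raisings would make $\Psi_i$ positive. The index returned is therefore correct.

Each distribution is raised at most $M$ times. It is consequently lowered at most $16N(M/3+M/4)$ times. The number of answers is at most
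$$NM+\tfrac{28}3N^2M<10N^2M.$$
Before normalization, each weight is a product of at most this many factors with denominator $16q$. The stated time bound follows. ∎

### 2.5. Summary of the algorithm

Put $D=\lceil\log N/\log\Lambda\rceil$ and $k_h=\min(\Lambda^h,N)$. The procedure $S_0$ is that of Proposition 3. For $1\le h\le D$, let $S_h$ be the procedure of Proposition 4 with
$$k=k_{h-1},\qquad k'=k_h,\qquad P=(D-h)R,$$
its questions being answered by calls to $S_{h-1}$. On receiving a trial vector, the rule does the following.

*Step a.* Let $\ell$ be the least power of two such that $\ell\ge N$ and all entries of $A$, and of the trial vectors received so far, have absolute value at most $2^\ell$.

*Step b.* If $\ell\ge2^{N^2}$, use the rule of Proposition 2 for the rest of the run, with $d=N$ and the list of all basic cuts.

*Step c.* Otherwise, if this is the first iteration or $\ell$ has changed, put $R=2N\ell$ and start $S_D$ afresh at $p=0$. Continue the current computation until it supplies a reply to the trial vector.

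*Proof of the theorem.* A *stage* is a maximal sequence of iterations with the same value $\ell<2^{N^2}$. There are at most $N^2$ stages.

Consider any finite initial part of a stage. By Proposition 1, its trial vectors all violate a single element of $C$. Add a large multiple of that element to a vector of $C$ whose coordinates are at least one. This shows that the system
$$As=0,\qquad s\ge\mathbf 1,\qquad w^ts\ge1\quad\text{for these trial vectors}$$
is feasible. Take a vertex $s$ of it. By Cramer's rule,
$$1\le s_j\le N!\,2^{N\ell}\le2^R.$$
Hence $\alpha_j=\lfloor\log_2s_j\rfloor$ defines a vector in $\{0,\dots,R\}^N$.

This vector is chosen after the fact, which is legitimate because none of the procedures uses it. By Proposition 3, every index returned by $S_0$ in this part of the stage is 1-low for $\alpha$ at the point queried. By Proposition 4 and induction, every index returned by $S_h$ is $k_h$-low.

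The count in Proposition 4 uses only the answers already received. So each call of $S_h$ with $h\ge1$, finished or not, has started at most
$$B=30N^2\lceil q\log_2(N(DR+1))\rceil$$
calls of $S_{h-1}$. The call of $S_D$ cannot have finished, since no index is $N$-low. Every iteration of the stage thus belongs to one of at most $B^D$ calls of $S_0$, and the stage has at most $13N^6B^D$ iterations.

Within a stage $\log R=O(N^2)$, so $B=O(\Lambda^2N^4)$. Step b contributes $O(N^5)$ further iterations, by Proposition 2. A run therefore has at most
$$13N^8\,\bigl(O(\Lambda^2N^4)\bigr)^D+O(N^5)$$
cuts. Since $N\le n_2+1$ and $\Lambda\le n_2$, and two runs suffice, (iii) follows.

Property (i) is clear from the construction. For (ii), note that $\ell$, and hence $R$, is polynomial in $\lambda$. Every call of $S_0$ occupies at least one iteration. Between two replies in a stage, there are therefore only $O(DN)$ price computations, besides the polynomial work of $S_0$. Each price computation takes time $\lambda^{O(q)}$.

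In Step b we have $(\nu+1)^d\le2^{N^2}\le\ell$. Listing the basic cuts and applying Proposition 2 then take time polynomial in $\lambda$. ∎

When the numbers are short, a simpler search is faster. Start at $r=0$, call $S_0(r)$, decrease the returned coordinate of $r$ by one, and repeat. Each call leaves $\max_j(\alpha_j-r_j)\le R$ unchanged and increases $\sum_j(\alpha_j-r_j)$ by one. So at most $NR$ calls finish in a stage.

Subsequences of admissible sequences are admissible, so the two searches can be run on alternate iterations. The resulting rule keeps the bound of the theorem, and its number of cuts is also polynomial in $\lambda$.

## 3. The decomposition algorithm

The dual of (1) is:

Maximize
$$ub^1+vb^2 \tag{9}$$
subject to
$$uA^{11}+vA^{21}\le c^1,\qquad vA^{22}\le c^2.$$

As shown in [18], the L-shaped algorithm is dual to Dantzig–Wolfe decomposition [8] of (9) in the variables $v$. Master solutions become prices, basic cuts become vertices or extreme rays of the subproblem, and violated cuts become improving columns. The first run of §2.1 plays the part of Phase I. The theorem therefore takes the following form.

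**COROLLARY 1.** *Suppose (9) has rational data and a finite optimum, and $A^{22}$ has full row rank. Let the prices be chosen lexicographically as in §2.1. There is a polynomial-time rule for choosing an improving column under which decomposition reaches an optimum with $n_2^{O(\log n_2)}$ generated columns. The rule reads only the constraints $vA^{22}\le c^2$ and the successive reduced-cost functions.*

In particular, the bound does not depend on the number of coupling constraints or on their coefficients.

## 4. Stochastic programs with recourse

Consider scenarios $\xi_1,\dots,\xi_K$ with positive probabilities $p_1,\dots,p_K$, and the program:

Minimize
$$c^1x+\sum_{k=1}^Kp_k\,\bar c\,y_k \tag{10}$$
subject to
$$A^{11}x=b^1,\qquad Tx+Wy_k=\xi_k,\qquad x\ge0,\quad y_k\ge0.$$

Let the data be rational, and let $W$ be an $\bar m\times\bar n$ matrix of full row rank, with $\bar n\ge2$. Complete recourse is not assumed. The theorem applies with $n_2=K\bar n$.

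**COROLLARY 2.** *With a polynomial-time rule acting on all the scenarios jointly, the single-cut algorithm of §2.1 decides (10) after $(K\bar n)^{O(\log(K\bar n))}$ cuts.*

For comparison, the bounds of [3] are $[1+K(b-1)]^{\bar m}$ iterations for single cuts and $1+K(b^{\bar m}-1)$ for multiple cuts. Here $b$ is the slope number of the recourse problem. Corollary 2 removes the exponential dependence on the size of that problem.

When the recourse problem is small and $K$ is large, Clarkson's method alone gives a better count.

**PROPOSITION 5.** *Suppose also that $\pi W\le\bar c$ is feasible. There is a rule under which the algorithm of §2.1 decides (10) after $O(n_1^5(\bar n+\log K)^2)$ cuts. For fixed $n_1$ and $\bar n$, it takes polynomial time.*

*Proof.* At $z=(x,\theta,\tau)$, solve every scenario by the dual simplex method with the least-index rule, starting from a fixed dual feasible basis. Take the feasibility cut of the first infeasible scenario. If there is none, take the aggregated optimality cut. If $z$ violates any cut, it violates this one. As $z$ varies, these cuts therefore form a complete list, with $d\le n_1+2$.

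The cut obtained depends only on the signs of the components of $W_B^{-1}(\tau\xi_k-Tx)$, over all bases $W_B$ and all $k$. These are at most $H=K\bar m2^{\bar n}$ linear forms in $(x,\tau)$. Sauer's lemma, applied to the forms and their negatives, bounds the number of sign patterns by $(2H+1)^{n_1+1}$.

Thus $\log(\nu+1)=O(n_1(\bar n+\log K))$. For fixed $n_1$ and $\bar n$, the patterns can be enumerated in polynomial time. Both assertions now follow from Proposition 2. ∎
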